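# Adversarial Training of Shallow Neural Networks: A Short Proof of Generalization at the Last Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Arora proved that early-stopped adversarial training of a wide two-layer network with smooth activation generalizes for every data distribution and every initialization. Their proof controls weighted averages of the robust training loss, so their bounds hold for the best iterate in a window. We give a shorter, self-contained proof that uses **no averaging over iterates**. It rests on one observation: the last iterate is always close to a network whose robust training loss is at most the value of the regularized oracle. The argument recovers their theorem in full. It also gives the bounds **at the last iterate** and removes their additive error terms.

## 1 Introduction

Small, deliberately chosen changes to an input can alter the prediction of a trained neural network [Szegedy et al., 2013]. Adversarial training [Madry et al., 2018] defends against such changes by taking gradient steps on attacked examples. Its objective is neither convex nor smooth, which makes it hard to explain why robustness on the training set should carry over to new data.

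Zhang et al. [2024] gave an explanation for two-layer networks trained with the logistic loss. Their main theorem (Theorem 3.2 there, which builds on the stability bound in their Theorem 3.1) bounds the robust test loss and the robust generalization gap by a regularized empirical risk. The main obstacle is that the robust training loss can increase from one step to the next. They handle this by bounding a geometrically weighted average of the losses, comparing the weight of the last tenth of the run with the total weight, and extracting a good iterate.

In this work, we show that these steps can be dropped. We bound the distance from the last iterate to a good network, and only then pass to losses. Our contributions are the following.

1. We show that the last iterate lies near a sublevel set of the robust training loss. This fact and the stability bound follow from the same scalar lemma.
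2. We deduce the generalization theorem by applying one inequality twice: moving the weights a short distance changes the robust loss by a factor close to one.
3. We obtain a stronger statement. It holds at the last iterate, has no additive terms in the step size or attack precision, and does not require the stability parameter to be less than one.

We treat gradient descent-based adversarial training. The companion results of Zhang et al. [2024] on one-pass SGD and Moreau smoothing concern other algorithms and are not revisited.

### 1.1 Related Work

**Stability Analysis.** Deriving generalization from the effect of replacing one example is a classical method [Bousquet and Elisseeff, 2002, Hardt et al., 2016]. Bassily et al. [2020] bounded the stability of subgradient methods through monotonicity of the subgradient, and Xing et al. [2021] applied this to convex adversarial training. Richards and Rabbat [2021] and Richards and Kuzborskij [2021] exploited the weak convexity of wide networks. Zhang et al. [2024] combined these ideas, and theirs is the only earlier proof of the theorem that we know. Our weak convexity estimate and our one-step stability estimate follow this line of work, and we claim no novelty for them.

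**Multiplicative Bounds for the Logistic Loss.** The logarithm of the logistic loss is 1-Lipschitz. Ji et al. [2021] call this the multiplicative error property and use it to study early-stopped ReLU networks. Taheri and Thrampoulidis [2023] use a related log-Lipschitz condition for normalized gradient descent. We use the fact that the property survives maximization over attacks.

**Last Iterate of Subgradient Methods.** Taking an earlier iterate as the comparator is a known device in last-iterate analysis [Zhang, 2004, Shamir and Zhang, 2013]. Neighborhoods of sublevel sets appear in the theory of approximate subgradient methods [Kiwiel, 2004]. For convex objectives, Dwork et al. [2026] bound the distance to the optimal set after the trajectory first enters a near-optimal sublevel set. Our Proposition 4.1 is a finite-horizon, weakly convex statement in this spirit. What matters here is that its radius has the same order as the stability bound and does not depend on the comparator.

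## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Inputs lie in a set $\mathcal X\subset\mathbb R^d$ on which $\|x\|\le C_x$, and labels lie in $\{\pm1\}$. The sample $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, is drawn i.i.d. from an arbitrary distribution $\mathcal D$. The network is

$$f(x;W)=\sum_{j=1}^m a_j\,\phi(\langle w_j,x\rangle),\qquad W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}.$$

The outer weights are fixed, with $|a_j|=1/\sqrt m$. The activation satisfies $|\phi'|\le1$, and $\phi'$ is $H$-Lipschitz. The initialization $W_0$ is any fixed matrix.

**Adversarial Attacks.** The adversary may replace $x$ by any point of a nonempty set $\mathcal B(x)\subseteq\mathcal X$. With $\ell(u)=\ln(1+e^{-u})$ and $z=(x,y)$, define

$$\ell_{rob}(z,W)=\sup_{\tilde x\in\mathcal B(x)}\ell\big(yf(\tilde x;W)\big),$$

$$L_{rob}(W)=\mathbb E_{z\sim\mathcal D}\,\ell_{rob}(z,W),\qquad \widehat L_{rob}(W;S)=\frac1n\sum_{i=1}^n\ell_{rob}(z_i,W).$$

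The generalization gap is $\varepsilon_{gen}(W)=L_{rob}(W)-\widehat L_{rob}(W;S)$. An attack $\tilde x\in\mathcal B(x)$ is *$\beta$-optimal at $W$* if $\ell(yf(\tilde x;W))\ge\ell_{rob}(z,W)-\beta$.

**Adversarial Training.** We study the following procedure.

> **Algorithm 1** Gradient descent-based adversarial training
>
> **Input:** sample $S$, initialization $W_0$, step size $\eta>0$, horizon $T\ge1$, precision $\beta\ge0$.
>
> For $t=0,\dots,T-1$:
> 1. For each $i$, choose an attack $\tilde x_{i,t}$ on $z_i$ that is $\beta$-optimal at $W_t$.
> 2. Holding the attacks fixed, compute $g_t=\frac1n\sum_i\nabla_W\ell(y_if(\tilde x_{i,t};W_t))$.
> 3. Set $W_{t+1}=W_t-\eta g_t$.

The attacks may depend on the sample, on the past of the run, and on an independent random seed. As usual, the robust loss and the attack rule are taken to be measurable. Expectations are over the sample and the seed.

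**Uniform Argument Stability.** Two samples are *neighbors* if they differ in at most one position. Uniform argument stability is the largest distance between the outputs of the algorithm on neighboring samples.

## 3 Main Result

The benchmark is the adversarial regularized empirical risk minimization oracle of Zhang et al. [2024],

$$\Delta_S^{\rm oracle}=\min_W\left(\widehat L_{rob}(W;S)+\frac{2\|W-W_0\|^2}{\eta T}\right).$$

The minimum is attained, since the objective is continuous (Lemma A.1) and coercive. Our bounds are expressed through

$$R=\sqrt{C_x^2\eta^2T+\frac{C_x^2\eta^2T^2}{n^2}+\beta\eta T},\qquad \alpha=8.7\,C_xR=\mathcal O\Big(C_x^2\eta\sqrt T+C_x^2\frac{\eta T}{n}+C_x\sqrt{\beta\eta T}\Big).$$

The first statement is the stability bound, Theorem 3.1 of Zhang et al. [2024], with an explicit constant.

**Theorem 3.1.** Let $m\ge H^2C_x^4\eta^2T^2$. Any two runs of Algorithm 1 from $W_0$ on neighboring samples satisfy

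$$\|W_T-W_T'\|\le5.1R.$$

The second is the generalization theorem.

**Theorem 3.2.** Let $m\ge H^2C_x^4\eta^2T^2$. The last iterate of Algorithm 1 satisfies

$$\mathbb E\,\varepsilon_{gen}(W_T)\le(e^\alpha-1)\,\mathbb E\,\Delta_S^{\rm oracle}\qquad\text{and}\qquad\mathbb E\,L_{rob}(W_T)\le e^\alpha\,\mathbb E\,\Delta_S^{\rm oracle}.$$

The original form follows at once.

**Corollary 3.3** (Theorem 3.2 of Zhang et al. [2024]). Let $m\ge H^2C_x^4\eta^2(T+1)^2$ and $\alpha\le\alpha_1<1$. Then

$$\min_{[9T/10]\le t\le T}\mathbb E\,\varepsilon_{gen}(W_t)\le\frac{17\alpha_1}{1-\alpha_1}\left[\mathbb E\,\Delta_S^{\rm oracle}+\frac{C_x^2\eta}2+\beta\right],$$

$$\min_{0\le t\le T}\mathbb E\,L_{rob}(W_t)\le\frac1{1-\alpha_1}\left[\mathbb E\,\Delta_S^{\rm oracle}+\frac{C_x^2\eta}2+\beta\right].$$

Zhang et al. specify $\alpha_1$ only up to an absolute constant. The constant in their proof of Theorem 3.1 gives $\alpha_1\ge2e^{3/2}C_xR\ge8.9\,C_xR$, so the corollary covers their value. Theorem 3.2 shows that both minima can be replaced by $t=T$, that 17 can be replaced by 1, and that the terms $C_x^2\eta/2+\beta$ can be deleted.

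## 4 Proof Sketch

This section describes the idea. Complete proofs are in Appendices A and B, and they use no result from the works cited above. The central step is deterministic.

**Proposition 4.1.** Let $m\ge H^2C_x^4\eta^2T^2$. For every sample $S$ and every run of Algorithm 1 on it, there is a matrix $V$ with

$$\widehat L_{rob}(V;S)\le\Delta_S^{\rm oracle}\qquad\text{and}\qquad\|W_T-V\|\le3.6R.$$

A gradient step on a nearly convex function can move only slightly away from a point of lower loss. If some iterate reaches the oracle value, we take $V$ to be the best iterate, and the rest of the run stays near it. If no iterate does, we take $V$ to be the oracle's minimizer. The loss then exceeds that of $V$ by at least $2\|W_0-V\|^2/(\eta T)$ at every step, and the resulting pull toward $V$ cancels the initial distance by time $T$.

The last iterate is therefore within $\mathcal O(R)$ of two points: the network $V$, and the output of a run in which one training example is replaced. Since $\ln\ell_{rob}(z,\cdot)$ is $C_x$-Lipschitz, each distance becomes a ratio of losses:

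$$\mathbb E\,L_{rob}(W_T)\;\le\;e^{5.1C_xR}\,\mathbb E\,\widehat L_{rob}(W_T;S)\;\le\;e^{5.1C_xR}\,e^{3.6C_xR}\,\mathbb E\,\Delta_S^{\rm oracle}.$$

Both parts of Theorem 3.2 come from this chain.

The proof of Zhang et al. [2024] solves one recursion for stability and a second for a weighted average of training losses. It then bounds the sum of the weights from below, splits the run into ten blocks to estimate the weight of the final window, and extracts an iterate separately for each conclusion. Here a single recursion is solved (Lemma A.2), and the choice of $V$ replaces all the work with weights and windows.

## 5 Conclusion

We gave a short proof that adversarial training of wide, smooth two-layer networks generalizes, and found that the guarantee holds for the network returned at the end of training. The training loss need not decrease, because closeness to a sublevel set is enough. The architecture and the loss enter only through Lemma A.1, so the proof applies to any model satisfying that lemma with $\rho\eta T\le1$. Non-smooth activations such as ReLU do not satisfy it in general and would need another argument.

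# Supplementary Material

## A Technical Lemmas

Put $\rho=HC_x^2/\sqrt m$. The width condition $m\ge H^2C_x^4\eta^2T^2$ says exactly that $\rho\eta\le1/T$. We abbreviate $F=\widehat L_{rob}(\cdot\,;S)$.

**Lemma A.1.** For every $z$, both $\ell_{rob}(z,\cdot)$ and $\ln\ell_{rob}(z,\cdot)$ are $C_x$-Lipschitz. At every step of Algorithm 1 we have $\|g_t\|\le C_x$ and, for all $V$,

$$\langle g_t,V-W_t\rangle\le F(V)-F(W_t)+\beta+\frac\rho2\|V-W_t\|^2.\tag{1}$$

*Proof.* Fix $\tilde x\in\mathcal X$ and $y$, and let $p(W)=yf(\tilde x;W)$ and $h=\ell\circ p$. The $j$-th column of $\nabla p$ is $ya_j\phi'(\langle w_j,\tilde x\rangle)\tilde x$. Hence $\|\nabla p\|\le C_x$ and $\nabla p$ is $\rho$-Lipschitz.

Since $|\ell'|=1-e^{-\ell}\le\min\{1,\ell\}$, the gradients of $h$ and $\ln h$ have norm at most $C_x$. This gives $\|g_t\|\le C_x$. It also gives both Lipschitz claims, because a supremum over $\tilde x$ preserves a Lipschitz bound and commutes with $\ln$.

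By convexity of $\ell$, and then by smoothness of $p$ and $|\ell'|\le1$,

$$h(V)-h(W)\ge\ell'(p(W))\big(p(V)-p(W)\big)\ge\langle\nabla h(W),V-W\rangle-\frac\rho2\|V-W\|^2.$$

Take $(\tilde x,y)=(\tilde x_{i,t},y_i)$ and $W=W_t$. Then $h(V)\le\ell_{rob}(z_i,V)$ and $h(W_t)\ge\ell_{rob}(z_i,W_t)-\beta$. Averaging over $i$ gives (1). ∎

**Lemma A.2.** Let $c\ge0$, and let $r_0,\dots,r_T$ be real numbers with

$$r_{t+1}^2\le r_t^2+\frac{3r_t^2-4r_0^2+c}{T}\qquad(0\le t<T).\tag{2}$$

Then $r_T^2\le6.4\,c$.

*Proof.* The numerator $u_t=3r_t^2-4r_0^2+c$ satisfies $u_{t+1}\le(1+3/T)u_t$. So $u_T\le Qu_0$ with $Q=(1+3/T)^T$, which reads

$$3r_T^2\le(Q-1)c+(4-Q)r_0^2.$$

Bernoulli's inequality gives $Q\ge4$, and $Q\le e^3<20.2$. ∎

## B Missing Proofs in Sections 3 and 4

*Proof of Theorem 3.1.* Use primes for the run on the neighboring sample, and let $r_t=\|W_t-W_t'\|$, so that $r_0=0$. The shared examples cancel in $F-F'$, so this function is $(2C_x/n)$-Lipschitz. Apply (1) to each run, with the other run's iterate as $V$, and add:

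$$\langle g_t-g_t',W_t'-W_t\rangle\le\frac{2C_x}nr_t+2\beta+\rho r_t^2.$$

Expanding the square in the update gives

$$r_{t+1}^2\le r_t^2+\frac{4\eta C_x}nr_t+4\eta\beta+2\rho\eta r_t^2+4\eta^2C_x^2\le r_t^2+\frac{3r_t^2+4R^2}T.$$

The last step uses $\rho\eta\le1/T$ and $4\eta C_xr_t/n\le r_t^2/T+4\eta^2C_x^2T/n^2$. Lemma A.2 with $c=4R^2$ yields $r_T\le\sqrt{25.6}\,R\le5.1R$. ∎

*Proof of Proposition 4.1.* We choose a matrix $V$ and a starting time $s$.

- If $\min_{0\le t\le T}F(W_t)\le\Delta_S^{\rm oracle}$, let $s$ attain this minimum and let $V=W_s$.
- Otherwise, let $s=0$ and let $V$ attain the minimum defining $\Delta_S^{\rm oracle}$.

In both cases $F(V)\le\Delta_S^{\rm oracle}$. Set $r_t=\|W_t-V\|$ for $t\ge s$, and $r_t=0$ for $t<s$. Then

$$F(V)-F(W_t)\le-\frac{2r_0^2}{\eta T}\qquad(0\le t\le T).\tag{3}$$

Indeed, in the first case $r_0=0$ and $V$ is the best iterate. In the second case $F(W_t)>\Delta_S^{\rm oracle}=F(V)+2r_0^2/(\eta T)$.

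For $s\le t<T$, expand the square and use (1), (3) and $\rho\eta\le1/T$:

$$r_{t+1}^2=r_t^2+2\eta\langle g_t,V-W_t\rangle+\eta^2\|g_t\|^2\le r_t^2+\frac{r_t^2-4r_0^2}T+2\eta\beta+\eta^2C_x^2.$$

This implies (2) with $c=2R^2$. Times $t<s$ occur only in the first case, where $r_0=r_t=r_{t+1}=0$ and (2) is trivial. Lemma A.2 yields $\|W_T-V\|=r_T\le\sqrt{12.8}\,R\le3.6R$. ∎

*Proof of Theorem 3.2.* By Lemma A.1, for all $z$, $W$ and $V$,

$$\ell_{rob}(z,W)\le e^{C_x\|W-V\|}\,\ell_{rob}(z,V).\tag{4}$$

Averaging (4) over the sample, with $V$ from Proposition 4.1, gives for every run

$$F(W_T)\le e^{3.6C_xR}\,\Delta_S^{\rm oracle}.\tag{5}$$

Let $W_T^{(i)}$ be the output when $z_i$ is replaced by an independent draw from $\mathcal D$. It has the same law as $W_T$ and is independent of $z_i$. By (4) and Theorem 3.1,

$$\mathbb E\,L_{rob}(W_T)=\frac1n\sum_{i=1}^n\mathbb E\,\ell_{rob}(z_i,W_T^{(i)})\le e^{5.1C_xR}\,\mathbb E\,F(W_T).\tag{6}$$

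These expectations are finite because the inputs are bounded and $\|W_T-W_0\|\le\eta C_xT$. Substituting (5) into (6) proves the bound on the test loss. The same two inequalities give

$$\mathbb E\,\varepsilon_{gen}(W_T)\le\big(e^{5.1C_xR}-1\big)\,e^{3.6C_xR}\,\mathbb E\,\Delta_S^{\rm oracle}\le(e^\alpha-1)\,\mathbb E\,\Delta_S^{\rm oracle}.\qquad∎$$

*Proof of Corollary 3.3.* Bound each minimum by its value at $t=T$, and apply Theorem 3.2 together with $e^\alpha\le e^{\alpha_1}\le1/(1-\alpha_1)$. ∎
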